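\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand*{\uos}[2]{\{#1:#2\}}
\newcommand*{\Span}{\mathrm{Span}}
\newcommand*{\Ot}{\widetilde{O}}
\newcommand*{\hp}{\hat{p}}

\begin{document}
\title{Sample size thresholds for alternating projections in the
bi-decomposable model of random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csisz\'ar suggested computing the maximum likelihood estimate in the
bi-decomposable model by projecting alternately on its two
Luce-decomposable components. We analyse this algorithm for $m$ independent,
uniformly distributed permutations of $n$ elements, as $n\to\infty$. With
probability tending to one, it fails to converge to the estimate if
$n^3\ll m\leq(2-\varepsilon)^n$, and it converges to the estimate if
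$m\geq n^{20}2^n$. The accuracy of the iterates has a different threshold, at
$m=(1.352\ldots)^n$. If $m$ grows at a smaller exponential rate, their
divergence from the true distribution stays above $0.4\,n\log n$ for order
$n/\log n$ steps. At a larger rate, it falls to at most $n^{3/4+o(1)}$ in a
bounded number of steps. In contrast, $n^4$ observations make the maximum
likelihood estimate consistent.
\end{abstract}

\section{Introduction}
A random permutation $\Pi$ of $\{1,\ldots,n\}$ is Luce-decomposable, or
$L$-decomposable, if the sets $\{\Pi(1),\ldots,\Pi(k)\}$ evolve as a Markov
chain \cite{CFV}. It is bi-decomposable if $\Pi^{-1}$ has this property too.
Csisz\'ar \cite{Cs07} proved that the strictly positive bi-decomposable
distributions form a log-linear model with $\sum_{i<n}i^2$ parameters. She
described two ways of finding the maximum likelihood estimate $\hp$ in the
closure of this model.

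$(i)$ \emph{Iterative proportional fitting} starts inside the model, and adjusts
one marginal at a time. It always converges to $\hp$.

$(ii)$ \emph{Alternating projection} starts from the empirical distribution, and
fits the $L$-decomposable model to $\Pi$ and to $\Pi^{-1}$ in turn. Each step is
explicit. On numerical evidence, Remark 5 of \cite{Cs07} suggests that the limit
is again $\hp$.

Csisz\'ar later used Markov bases to find bi-decomposable distributions outside
the closure of the model \cite{Cs09}. These are fixed by both projections, so
$(ii)$ can fail on specially chosen data. This leaves open whether it works on
data drawn from the model. To our knowledge, no bound on the necessary sample
size has been published. The algebra of a single projection is treated by
Sturmfels and Welker \cite{SW}. A related scheme, iterative Markovian fitting
\cite{Shi}, alternates a Markov projection with a projection of another kind.
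Sokolov and Korotin \cite{SK} proved that it converges geometrically on finite
spaces under positivity assumptions.

We show that $(ii)$ fails already for samples from the uniform distribution, and
we determine the exponential scale up to which it fails. For every sample size
with $n^3\ll m\leq(2-\varepsilon)^n$, the estimate is, with high probability,
not even a limit point of the iterates. For $m\geq n^{20}2^n$ the iterates do
converge to it, so the base $2$ is exact. For $n^4\leq m\leq1.1^n$ the failure is
as large as possible: $\hp$ is close to the truth, while all iterates are almost
singular to it. For the larger samples, the obstruction is a constraint on the
rook counts of three rectangles of the chessboard. The sample satisfies one such
constraint by chance, both projections preserve it, and $\hp$ violates it.

One may also ask when the iterates come near the true distribution. For samples
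of exponential size, we find the coefficient of $n\log n$ in their information
divergence from it after any fixed number of steps. The limit of this coefficient jumps from
more than $0.4$ to zero at $m=e^{\gamma n}$, where
\begin{equation}\label{gamma}
\gamma=\max_{0\leq\alpha\leq1/2}(1-2\alpha)h(\alpha)=0.3017\ldots,\qquad
e^\gamma=1.352\ldots,
\end{equation}
and $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. All logarithms are
natural.

Section 2 introduces the projections and the estimate. Section 3 establishes the
threshold for convergence to $\hp$ (Theorem \ref{exact}), and Section 4 the
threshold for the divergence (Theorem \ref{approx}). Section 5 discusses the
scope of the results. The lemmas are proved in Section \ref{proofs}.

\section{Decomposability and maximum likelihood}
We write $\uos{i}{j}=\{i,\ldots,j\}$, and picture $\pi\in S_n$ as $n$ rooks on a
chessboard, the rook of row $i$ standing in column $\pi(i)$. Thus
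$\pi\mapsto\pi x$ permutes rows, and $\pi\mapsto y\pi$ permutes columns. Put
\[ A_k(\pi)=\{\pi(1),\ldots,\pi(k)\},\qquad
a^{k\ell}(\pi)=|A_k(\pi)\cap\uos{1}{\ell}|. \]
We call $e_k=(A_{k-1},A_k)$ the $k$th \emph{row step} of $\pi$, and
$e'_\ell(\pi)=e_\ell(\pi^{-1})$ its $\ell$th \emph{column step}.

The uniform distribution on $S_n$ is $u$. The sample $\Pi_1,\ldots,\Pi_m$ is
drawn independently from $u$, and $r$ is its empirical distribution. Here
$m=m(n)$, and \emph{whp} means with probability tending to $1$ as $n\to\infty$.
Entropy is denoted by $H$, information divergence by $D$, and the total
variation distance $\max_S|p(S)-q(S)|$ by $\|p-q\|$. The law of a statistic $X$
under $p$ is $p_X$.

The maximum likelihood projection on the $L$-decomposable family is
\begin{equation}\label{proj}
(Tp)(\pi)=\prod_{k=1}^n\frac{p(e_k=e_k(\pi))}{p(A_{k-1}=A_{k-1}(\pi))},
\end{equation}
where $0/0=0$. The projection $T'$ is defined in the same way from the column
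steps. The algorithm produces the sequence
\[ p_0=r,\qquad p_t=Tp_{t-1}\ \ (t\mbox{ odd}),\qquad
p_t=T'p_{t-1}\ \ (t\mbox{ even}). \]
Under $Tp$ the sets $A_k$ form a Markov chain, and each $e_k$ has the same law as
under $p$. As $\log Tp$ is a sum of functions of the row steps,
$H(Tp)-H(p)=D(p\|Tp)$. Consequently
\begin{equation}\label{mono}
D(p_t\|u)-D(p_{t+1}\|u)=D(p_t\|p_{t+1})\geq0.
\end{equation}

\begin{defi}
A set $S\subset S_n$ is \emph{closed} if it contains every permutation each of
whose row steps occurs in some member of $S$, and the same holds for column
steps.
\end{defi}

By \eqref{proj}, a closed set containing the sample satisfies $p_t(S)=1$ for all
$t$.

For $1\leq k,\ell\leq n$, consider the statistic
\[ Q_{k\ell}=(a^{k-1,\ell-1},\,a^{k-1,\ell},\,a^{k,\ell-1},\,a^{k\ell}). \]
It is equivalent to the marginal of the $(k,\ell)$th bold cross-section in
\cite{Cs07}. Once one of its entries is fixed, it has at most five possible
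values. It is a function of $e_k$, and also a function of $e'_\ell$, so it has
the same law under every $p_t$. Let $v(\pi)$ be the vector of the indicators of
all values of all the $Q_{k\ell}$. It has at most $5n^3$ coordinates.

We use two facts from Sections 3.2 and 3.3 of \cite{Cs07}. First, the family
$\mathcal P_b^+$ of strictly positive bi-decomposable distributions consists of
the distributions with $\log p(\pi)=\langle\theta,v(\pi)\rangle$ for some
$\theta$. Second, the estimate $\hp$ is the unique element of the closure of
$\mathcal P_b^+$ under which $v$ has the same mean as under $r$.

The first lemma is a leave-one-out bound of a kind familiar in learning theory
\cite{HLW}. The last part of the second is the method of types \cite{CT}.

\begin{lem}\label{span}
Let $V,W$ be fixed subspaces of a Euclidean space, and let $X_0,\ldots,X_N$ be
independent, identically distributed vectors. Then
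\[ P\bigl(X_0\in V+W,\ X_0\notin V+\Span(X_1,\ldots,X_N)\bigr)
\leq\frac{\dim W}{N+1}. \]
\end{lem}

\begin{lem}\label{mle}
The estimate has the following properties.
\begin{enumerate}
\item[(a)] If $v(\pi)\in\Span(v(\Pi_1),\ldots,v(\Pi_m))$, then $\hp(\pi)>0$.
\item[(b)] If $\sum_iv(\sigma_i)=\sum_iv(\tau_i)$, then
$\prod_i\hp(\sigma_i)=\prod_i\hp(\tau_i)$.
\item[(c)] Whp, $D(\hp\|u)\leq6n^3\log(m+1)/m$.
\end{enumerate}
\end{lem}

We shall also need Hoeffding's inequality \cite{Hoe}. In $N$ draws without
replacement, the number of successes exceeds its mean by at least $\lambda$ with
probability at most $e^{-2\lambda^2/N}$, and the lower tail obeys the same bound.

\section{Convergence to the estimate}

\begin{thm}\label{exact}
Let the sample consist of $m$ independent uniform permutations, and fix
$0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] If $m/n^3\to\infty$ and $m\leq(2-\varepsilon)^n$, then whp there is a
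permutation $\pi$ with $\hp(\pi)>0$ and $p_t(\pi)=0$ for all $t$.
\item[(b)] If $n^4\leq m\leq1.1^n$, then $\|\hp-u\|\to0$ and
$\inf_t\|p_t-u\|\to1$ in probability.
\item[(c)] If $m\geq n^{20}2^n$, then whp $\lim_{t\to\infty}p_t=\hp$.
\end{enumerate}
\end{thm}

By passing to subsequences, we may prove (a) separately for $m\leq1.1^n$ and for
$m\geq1.1^n$. The first range is treated together with (b) in Section 3.1, and
the second in Sections 3.2 and 3.3. Part (c) is proved in Section 3.4.

\subsection{Small samples}
Let $m\leq1.1^n$, $b=\lceil n/5\rceil$ and $M=\uos{b+1}{n-b}$. The \emph{traces}
of $\pi$ are the sets $A_k(\pi)\cap M$ and $A_k(\pi^{-1})\cap M$, for
$b\leq k\leq n-b$. Under $u$, a given trace takes a given value with probability
at most
\[ 4^b\Big/\binom nb\leq(4/5)^n\,n^{O(1)}. \]
Since $1.1^2\cdot4/5<1$, whp no two sample members agree in any trace. Assume
this. Let $C_i$ be the set of permutations with all traces equal to those of
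$\Pi_i$, and let $S=\bigcup_iC_i$. The same bound gives $u(S)\to0$.

We claim that $S$ is closed. Suppose that $e_k(\pi)=e_k(\pi_k)$ with $\pi_k\in S$
for every $k$. Since $A_k(\pi_k)=A_k(\pi_{k+1})$, the permutations
$\pi_{b+1},\ldots,\pi_{n-b}$ lie in a single $C_i$. Hence
$A_k(\pi)\cap M=A_k(\Pi_i)\cap M$ for $b\leq k\leq n-b$. Moreover, for $k\in M$
and $b\leq\ell\leq n-b$,
\[ \pi(k)\leq\ell\iff\pi_k(k)\leq\ell\iff\Pi_i(k)\leq\ell, \]
so the other traces agree as well, and $\pi\in C_i$. The argument for column
steps is symmetric.

Thus $p_t(S)=1$ for all $t$. With Lemma \ref{mle}(c) and Pinsker's inequality,
this proves (b). By Lemmas \ref{span} and \ref{mle}(a), the expectation of
$u(\{\pi:\hp(\pi)=0\})$ is at most $5n^3/m$. So if $m/n^3\to\infty$, whp the
support of $\hp$ is not contained in $S$. This proves (a) in the present range.

\subsection{Three rectangles on the chessboard}
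Fix $k,\ell\leq n-3$ and an integer $z$. Let $S=S(k,\ell,z)$ be the set of
permutations for which the equations
\begin{equation}\label{three}
a^{k+1,\ell+1}=z+1,\qquad a^{k+2,\ell+3}=z+2,\qquad a^{k+3,\ell+2}=z+2
\end{equation}
are either all true or all false.

For $\xi,\zeta\in\{0,1\}^3$, let $R(\xi,\zeta)$ be the set of permutations with
\[ a^{k+i,\ell+j}=z+(\xi_1+\cdots+\xi_i)+(\zeta_1+\cdots+\zeta_j),
\qquad0\leq i,j\leq3. \]
Equivalently, $a^{k\ell}=z$, the box $\uos{k+1}{k+3}\times\uos{\ell+1}{\ell+3}$
is empty, $\xi_i$ indicates whether $\pi(k+i)\leq\ell$, and $\zeta_j$ indicates
whether $\pi^{-1}(\ell+j)\leq k$. Let $x_0$ be the transposition of $k+1$ and
$k+2$, and $y_0$ that of $\ell+1$ and $\ell+2$. The map $\pi\mapsto\pi x_0$
exchanges $\xi_1$ with $\xi_2$, and $\pi\mapsto y_0\pi$ exchanges $\zeta_1$ with
$\zeta_2$.

\begin{prop}\label{gadget}
The set $S$ is closed. If $\sigma\in R(011,011)$ and $\tau\in R(010,010)$, then
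the permutations $\sigma$, $y_0\sigma x_0$, $\tau x_0$ and $y_0\tau$ belong to
$S$. If $\hp$ is positive at all four of them, then $\hp(S)<1$.
\end{prop}

\begin{proof}
The step $e_{k+2}$ decides the first two equations in \eqref{three}, and
$e_{k+3}$ decides the last two. The step $e'_{\ell+2}$ decides the first and the
third, and $e'_{\ell+3}$ decides the last two. Hence $S$ is closed.

The three counts in \eqref{three} take the following values.
\[
\begin{array}{lcc|lcc}
&\mbox{counts minus }z&\mbox{in }S&&\mbox{counts minus }z&\mbox{in }S\\ \hline
\sigma&(0,3,3)&\mbox{yes}&\tau&(0,2,2)&\mbox{no}\\
\sigma x_0,\ y_0\sigma&(1,3,3)&\mbox{no}&\tau x_0,\ y_0\tau&(1,2,2)&\mbox{yes}\\
y_0\sigma x_0&(2,3,3)&\mbox{yes}&y_0\tau x_0&(2,2,2)&\mbox{no}
\end{array}
\]
In the vector $v(\pi)-v(\pi x_0)-v(y_0\pi)+v(y_0\pi x_0)$, the coordinates of
$Q_{ij}$ cancel unless $i\in\{k+1,k+2\}$ and $j\in\{\ell+1,\ell+2\}$. For
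$\pi\in R(\xi,\zeta)$, the remaining coordinates depend only on
$z,\xi_1,\xi_2,\zeta_1,\zeta_2$. So this vector is the same for $\sigma$ and
$\tau$, and Lemma \ref{mle}(b) gives
\[ \hp(\sigma)\,\hp(y_0\sigma x_0)\,\hp(\tau x_0)\,\hp(y_0\tau)
=\hp(\sigma x_0)\,\hp(y_0\sigma)\,\hp(\tau)\,\hp(y_0\tau x_0). \]
All four permutations on the right lie outside $S$.
\end{proof}

Binomial equations were also used to separate conditional independence from the
closure of a log-linear model in \cite{Cs09}, and earlier for graphical models
in \cite{GMS}. Our remaining task is to show that a random sample lies in one of
the sets $S$, and that it is nevertheless rich enough to make $\hp$ positive at
four suitable permutations.

\subsection{Samples of exponential size}
Let $1.1^n\leq m\leq(2-\varepsilon)^n$. In this subsection $n$ is large, and
constants depend only on $\varepsilon$. Put $K=\sqrt{\log n}$ and
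$\ell=\lfloor n/2\rfloor$, and let $k$ range over
\[ \mathcal K=\{\ell+j\lceil n^{1/3}\rceil:\ 1\leq j\leq n^{1/3}\}. \]
All estimates will be uniform in $k$. For fixed $0<\lambda<1/4$ and
$z=\lambda n+O(1)$,
\[ u(a^{k\ell}=z)=\binom\ell z\binom{n-\ell}{k-z}\Big/\binom nk
=e^{n(h(2\lambda)-\log2+o(1))}. \]
Hence there is $0<\delta<1/8$ such that $m\,u(a^{k\ell}=z)$ is exponentially small
at $z=\lceil\delta n\rceil$, and exponentially large at
$z=\lfloor(1/4-\delta)n\rfloor$. For $\delta n/2\leq z\leq n/4$, the ratio
\[ \frac{u(a^{k\ell}=z+1)}{u(a^{k\ell}=z)}
=\frac{(\ell-z)(k-z)}{(z+1)(n-k-\ell+z+1)} \]
lies between two positive constants. We can therefore fix
$z=z(k)\in[\delta n,(1/4-\delta)n]$ such that the sets
$N_s=\{\pi:|a^{k\ell}(\pi)-z|\leq s\}$ satisfy, for some constant $C$,
\begin{equation}\label{mass}
u(N_0)\geq K/m,\qquad u(N_s)\leq C^sK/m\quad(1\leq s\leq n^{1/4}).
\end{equation}
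Let $B_k$ be the complement of $S=S(k,\ell,z)$. Each equation in \eqref{three}
implies $|a^{k\ell}-z|\leq3$, so $B_k\subset N_3$ and $u(B_k)=O(K/m)$.

Given $a^{k\ell}=z$, the sets $\{i>k:\pi(i)\leq\ell\}$ and
$\{j>\ell:\pi^{-1}(j)\leq k\}$ are independent uniform subsets of
$\uos{k+1}{n}$ and $\uos{\ell+1}{n}$, of fixed sizes. Both have density
$1-2z/n+o(1)\in[1/2,1-\delta]$. The $3\times3$ box contains a rook with
conditional probability $O(1/n)$. Thus, for all $\xi,\zeta$,
\begin{equation}\label{pattern}
u(R(\xi,\zeta))\geq\delta^6K/(2m).
\end{equation}

Lemmas \ref{span} and \ref{mle} bound the expected measure of the zeros of $\hp$
by $O(n^3/m)$, which is much more than \eqref{pattern}. We shall localise this
bound. Since $z$ is far below its typical value $n/4$, the function
$i\mapsto a^{i\ell}$ usually changes slope at $k$ when $a^{k\ell}$ is near $z$.
Shuffling a few rows around $k$ removes this feature.

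Fix a width $w\leq n^{1/4}$. Say that $\pi$ has a \emph{row bend} if
\[ a^{k+w,\ell}-2a^{k\ell}+a^{k-w,\ell}\geq\delta w, \]
and a \emph{column bend} if $a^{k,\ell+w}-2a^{k\ell}+a^{k,\ell-w}\geq\delta w$.
Let $x$ and $y$ be independent uniform permutations of $\uos{k-w+1}{k+w}$ and
$\uos{\ell-w+1}{\ell+w}$ respectively, fixing all other points. Put
$\kappa=\delta^2/2$.

\begin{lem}\label{bend}
For $s\leq n^{1/4}$, the proportion of $N_s$ without a row bend is at most
$2e^{-\kappa w}$. For every fixed $\tau\in S_n$, the probability that $\tau x$
has a row bend is at most $e^{-\kappa w}$. The same statements hold for column
bends and $y\tau$.
\end{lem}

\begin{lem}\label{local}
There is a subspace $W$ of dimension $O(w^3)$, depending only on $k,\ell,z,w$,
such that for every subspace $V$ and every $s\leq w$,
\[ u(N_s\cap\{v\notin V+W\})\leq
4e^{-\kappa w}\bigl[u(N_s)+u(N_{3w}\cap\{v\notin V\})\bigr]. \]
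\end{lem}

\begin{proof}[Proof of Theorem \ref{exact}(a) for $m\geq1.1^n$]
Let $F_k$ be the event that the sample avoids $B_k$. On $F_k$ we have
$p_t(B_k)=0$ for all $t$. We first prove that
\begin{equation}\label{cond}
P(\hp(B_k)=0\mid F_k)=o(1).
\end{equation}
Given $F_k$, the sample members are independent with law $u(\cdot\mid S)$. Write
$E_k$ for the conditional expectation. Divide the sample into three batches of
size at least $\lfloor m/3\rfloor$, and let $V_j$ be the span of the vectors
$v(\Pi_i)$ from the first $j$ batches. Let $W_1,W_2$ be the subspaces of Lemma
\ref{local} for the widths
\[ w_1=\lceil\log^2n\rceil,\qquad w_2=\lceil(\log\log n)^2\rceil. \]
We use repeatedly that $u(S\cap\cdot)\leq u(\cdot\mid S)$. Lemma \ref{span} for
the first batch gives
\[ E_k\,u(v\notin V_1)\leq u(B_k)+O(n^3/m)=O(n^3/m). \]
If $v(\pi)\notin V_2$, then either $\pi\in B_k$, or $v(\pi)\notin V_1+W_1$, or
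else $\pi\in S$ and $v(\pi)\in(V_1+W_1)\setminus V_2$. Bound the second case by
Lemma \ref{local}. Bound the third by Lemma \ref{span} for the second batch,
conditionally on the first. This gives
\begin{multline*}
m\,E_k\,u(N_{3w_2}\cap\{v\notin V_2\})\\
\leq O(K)+4e^{-\kappa w_1}\bigl[C^{3w_2}K+O(n^3)\bigr]+O(w_1^3)=O(\log^6n).
\end{multline*}
Repeat this step with $W_2$ and the third batch, now within $S$:
\[ m\,E_k\,u(S\cap N_3\cap\{v\notin V_3\})
\leq4e^{-\kappa w_2}\,O(\log^6n)+O(w_2^3)=o(K). \]
By Markov's inequality and Lemma \ref{mle}(a), with conditional probability
$1-o(1)$ the zeros of $\hp$ in $S\cap N_3$ have $u$-measure less than
$\delta^6K/(2m)$. The pairs $\{\sigma,y_0\sigma x_0\}$ with
$\sigma\in R(011,011)$ are disjoint subsets of $S\cap N_3$. By \eqref{pattern},
one of them then contains no zero of $\hp$. The same applies to the pairs
$\{\tau x_0,y_0\tau\}$ with $\tau\in R(010,010)$. Now Proposition \ref{gadget}
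gives \eqref{cond}.

Next we show that many of the events $F_k$ occur. We have
\[ P(F_k)=(1-u(B_k))^m\geq e^{-O(K)}=n^{-o(1)}. \]
Let $k'\in\mathcal K$ differ from $k$, and consider row bends of width $w_1$ at
$k$. The set $B_{k'}$ is invariant under the corresponding shuffles
$\pi\mapsto\pi x$. By Lemma \ref{bend}, at most a fraction $e^{-\kappa w_1}$ of
it has a bend. On the other hand, $B_k\subset N_3$, and at most a fraction
$2e^{-\kappa w_1}$ of $N_3$ has none. Therefore
\[ u(B_k\cap B_{k'})\leq e^{-\kappa w_1}\bigl[u(B_{k'})+2u(N_3)\bigr]=o(1/m), \]
and $P(F_k\cap F_{k'})=(1+o(1))P(F_k)P(F_{k'})$.

Let $J$ be the number of $k\in\mathcal K$ for which $F_k$ occurs. Then
$EJ\to\infty$, and $J/EJ\to1$ in probability by Chebyshev's inequality. By
\eqref{cond}, the number of those $k$ for which also $\hp(B_k)=0$ has expectation
$o(EJ)$. So whp there is a $k$ such that $F_k$ occurs and $\hp(B_k)>0$.
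\end{proof}

\subsection{Large samples}
\begin{proof}[Proof of Theorem \ref{exact}(c)]
There are $n2^{n-1}$ possible row steps, each of probability at least
$1/(n2^n)$. By the Chernoff bound, whp each has an empirical frequency within a
factor $1\pm n^{-8}$ of its probability. Assume this, and put $f_t=p_t/u-1$.
Conditional expectations below are taken under $u$.

If $p=(1+f)u$, then \eqref{proj} reads
\[ \frac{Tp}{u}=\prod_{k=1}^n\frac{1+E(f\mid e_k)}{1+E(f\mid A_{k-1})}. \]
In particular $\|f_1\|_\infty=O(n^{-7})$. For $\|f\|_\infty\leq n^{-2}$, we also
get
\[ \frac{Tp}{u}-1=Lf+O(n^2\|f\|_\infty^2),\qquad
Lf=\sum_{k=1}^n\bigl[E(f\mid e_k)-E(f\mid A_{k-1})\bigr]. \]
Define $L'$ from $T'$ in the same way. Both operators have norm at most $2n$ for
$\|\cdot\|_\infty$.

We now use the orthogonal intersection property \cite[Lemma 2]{Cs07}. It implies
that conditional expectation given $e_k$ or $A_{k-1}$, composed with conditional
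expectation given $e'_\ell$ or $A_{\ell-1}(\pi^{-1})$, is conditional expectation
given a function of $Q_{k\ell}$. Moreover
$E(f_t\mid Q_{k\ell})=E(f_0\mid Q_{k\ell})$, which is at most $n^{-8}$ in absolute
value. Hence $\|LL'f_t\|_\infty\leq4n^{-6}$ for every $t$.

If $t$ is odd and $\|f_t\|_\infty\leq n^{-5}$, it follows that
\[ f_{t+1}=L'f_t+O(n^{-8})=O(n^{-4}),\qquad
f_{t+2}=LL'f_t+O(n^{-6})=O(n^{-6}), \]
with absolute constants. For large $n$, induction gives $p_t\geq u/2$ for all
$t\geq1$. By \eqref{mono}, $\|p_t-p_{t+1}\|\to0$. Thus every limit point of
$(p_t)$ is strictly positive and fixed by $T$ and $T'$, so it lies in
$\mathcal P_b^+$. It gives $v$ the same mean as $r$ does, so it equals $\hp$.
\end{proof}

\section{Divergence from the true distribution}
Fix $\mu>0$, and let $m=\lceil e^{\mu n}\rceil$. Put $\alpha_0=0$. For $t\geq1$,
let $\alpha_t$ be the solution in $(0,1/2)$ of
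\begin{equation}\label{recursion}
(1-2\alpha_{t-1})\,h(\alpha_t)=\mu,
\end{equation}
and put $\alpha_t=1/2$ if there is no such solution. This sequence increases
strictly as long as it is below $1/2$. The notation $\Ot(\cdot)$ hides a constant
times a power of $\log n$. Implied constants and powers may depend on $\mu$, and
on $t$ when $t$ is fixed.

\begin{thm}\label{approx}
Let the sample consist of $\lceil e^{\mu n}\rceil$ independent uniform
permutations, and let $\gamma$ be given by \eqref{gamma}.
\begin{enumerate}
\item[(a)] For every fixed $t\geq1$, whp
\[ D(p_t\|u)=(1-2\alpha_{t-1})(1-2\alpha_t)\,n\log n+O(n). \]
\item[(b)] If $\mu>\gamma$, there is $t_0=t_0(\mu)$ such that whp
$\sup_{t\geq t_0}D(p_t\|u)=\Ot(n^{3/4})$.
\item[(c)] If $\mu<\gamma$, there is $\eta=\eta(\mu)>0$ such that whp
$D(p_t\|u)\geq0.4\,n\log n$ for all $t\leq\eta n/\log n$.
\end{enumerate}
\end{thm}

The idea is that the algorithm shuffles a frame along the edge of the chessboard,
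and retains the centre of each observation. Step $t$ widens the frame to about
$\alpha_tn$, in rows and columns alternately. For $\mu<\gamma$ the widths
$\alpha_t$ converge before the frame covers the board.

\subsection{Frames of the chessboard}
For $0\leq b<n/2$, let $G_b$ be the group which permutes $\uos{1}{b}$ and
$\uos{n-b+1}{n}$ separately, and fixes the other points. Let $p^{b,c}$ be the law
of $y\Pi x$, where $\Pi$ has law $p$, the elements $x\in G_b$ and $y\in G_c$ are
uniform, and the three are independent. This averaging does not increase total
variation distances or divergences. It satisfies
\[ D(p\|p^{b,c})=H(p^{b,c})-H(p),\qquad
(p^{b,c})^{b',c'}=p^{\max(b,b'),\,\max(c,c')}. \]

Write $[A]_c$ for the $G_c$-orbit of a set $A$. For a parameter
$0<\Delta\leq n/2$, put
\[ \rho=2n\,h(\Delta/n)+2\log(n+1). \]
Call a $k$-element set \emph{balanced} if its intersections with $\uos{1}{c}$ and
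$\uos{n-c+1}{n}$ both have size within $\Delta$ of $kc/n$.

\begin{lem}\label{orbit}
Under $u$, the set $A_k$ is unbalanced with probability at most
$4e^{-2\Delta^2/n}$. If $A$ is a balanced $k$-element set, then
\[ \bigl|\log u(A_k\in[A]_c)+(n-2c)h(k/n)\bigr|\leq\rho. \]
\end{lem}

The next two lemmas show that a projection nearly preserves what lies inside a
wide enough frame, and compute the resulting divergence.

\begin{lem}\label{persist}
For $0\leq b,c<n/2$, there is a function $\beta\geq0$ of the sample, with
\[ E\beta\leq(n+1)\bigl(4e^{-2\Delta^2/n}+m\,e^{\rho-(n-2c)h(b/n)}\bigr), \]
such that every distribution $p$ satisfies
\[ \|(Tp)^{b,c}-r^{b,c}\|\leq\beta+(n+1)\|p^{b,c}-r^{b,c}\|. \]
The same holds for $T'$, with $b$ and $c$ exchanged in the bound on $E\beta$.
\end{lem}

\begin{lem}\label{centre}
For nonrandom $0\leq b,c<n/2$, whp
\[ D(r^{b,c}\|u)=(1-2b/n)(1-2c/n)\,n\log n+O(n). \]
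\end{lem}

To show that the frame does grow, we need to know which parts of the chain
$(A_k)$ are well sampled. Call an interval $(j,k]$, with $0\leq j<k\leq n/2$,
\emph{admissible} if
\begin{equation}\label{admissible}
(k-j)\log n\leq\log m-(n-2c)h(k/n)-\rho.
\end{equation}

\begin{lem}\label{block}
Let $\Delta=\sqrt n\log n$, and let $(j,k]$ be admissible. Let $[X]$ be the
$G_c$-orbit of the chain $X=(A_j,\ldots,A_k)$. Then
$E\,D(r_{[X]}\|u_{[X]})\leq1$ for large $n$.
\end{lem}

We shall use the standard continuity bound for entropy: distributions on at most
$n!$ points, at distance $\lambda\leq1/2$, have entropies differing by at most
$\lambda\log n!+h(\lambda)$. A distance is \emph{negligible} if it tends to zero
faster than every power of $n$. It then changes the entropy of any statistic by
$o(1)$.

\subsection{Growth of the frame}
\begin{proof}[Proof of Theorem \ref{approx}]
We begin with (c). The function $(1-2\alpha)h(\alpha)$ is concave on $[0,1/2]$,
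and its derivative at $0.183$ is negative. Its maximiser $\alpha^*$ therefore
satisfies $(1-2\alpha^*)^2>0.4$. Take $b=c=\lfloor\alpha^*n\rfloor$, and let
$\Delta/n$ be a positive constant with $2h(\Delta/n)<\gamma-\mu$. By Markov's
inequality there is $\eta>0$ such that whp $\beta\leq e^{-2\eta n}$ in Lemma
\ref{persist}, for both projections. Induction gives
\[ \|p_t^{b,b}-r^{b,b}\|\leq(n+2)^te^{-2\eta n}, \]
which is negligible, uniformly for $t\leq\eta n/\log n$. Since
$D(p_t\|u)\geq D(p_t^{b,b}\|u)$, Lemma \ref{centre} proves (c).

For the rest of the proof, $\Delta=\sqrt n\log n$, so $\rho=\Ot(\sqrt n)$. Put
$b_{-1}=b_0=0$. As long as $\alpha_t<1/2$, let $b_t$ be the least positive
integer with
\begin{equation}\label{bt}
(n-2b_{t-1})h(b_t/n)\geq\log m+\rho+\log^2n.
\end{equation}
As $h'(\alpha_t)>0$, induction gives $b_t=\alpha_tn+\Ot(\sqrt n)$. Let
$\bar p_t=p_t^{b_t,b_{t-1}}$ for odd $t$, and $\bar p_t=p_t^{b_{t-1},b_t}$ for
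even $t$. Let $\bar r_t$ be the same average of $r$. We prove by induction that,
if $\alpha_t<1/2$, then whp
\begin{equation}\label{induction}
\|\bar p_t-\bar r_t\|\mbox{ is negligible},\qquad
g_t:=D(p_t\|\bar p_t)=\Ot(\sqrt n).
\end{equation}
This is trivial for $t=0$. Suppose that $\alpha_{t-1}<1/2$, and that
\eqref{induction} holds for $t-1$. By the symmetry between rows and columns, we
may assume that $t$ is odd. Write $p=p_{t-1}$, $b^-=b_{t-2}$ and $c=b_{t-1}$, so
that $\bar p_{t-1}=p^{b^-,c}$.

\smallskip
\emph{The entropy of the row steps.} With entropies taken under $p$, define for
$1\leq k\leq n/2$
\[ d_k=\log k-H(A_{k-1}\mid A_k),\qquad
d_k^*=\log k-H(A_{n-k+1}\mid A_{n-k}). \]
These numbers lie in $[0,\log n]$, and they are the same under $p_t=Tp$. We
estimate the $d_k$. Reversing the order of the rows gives the same estimates for
the $d_k^*$.

Under $\bar p_{t-1}$, the order of the first $b^-$ entries is uniform given
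$A_{b^-}$. The chain rule, and the fact that conditioning reduces entropy, give
\begin{equation}\label{old}
\sum_{k\leq b^-}d_k\leq\log(b^-!)-H(A_0,\ldots,A_{b^-}\mid A_{b^-})\leq g_{t-1}.
\end{equation}
Now let $(j,k]$ be admissible with $j\geq b^-$, and let $X=(A_j,\ldots,A_k)$. Row
permutations from $G_{b^-}$ do not change $X$. Hence $(\bar p_{t-1})_X$ is
obtained by averaging $p_X$ over each $G_c$-orbit, and
\begin{align}
D(p_{A_k}\|u_{A_k})+\sum_{j<i\leq k}d_i
&\leq D(p_X\|u_X)\notag\\
&=D\bigl(p_X\|(\bar p_{t-1})_X\bigr)+D\bigl((\bar p_{t-1})_X\|u_X\bigr)\notag\\
&\leq g_{t-1}+D(r_{[X]}\|u_{[X]})+o(1).\label{new}
\end{align}
In the last step we replaced $\bar p_{t-1}$ by $\bar r_{t-1}$ in the second term,
using the continuity bound and the uniformity of $u_X$. For any nonrandom
collection of $N$ such intervals, Lemma \ref{block} and Markov's inequality show
that whp the bounds \eqref{new} sum to $N\cdot\Ot(\sqrt n)$.

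Since $\mu\geq(1-2\alpha_{t-1})h(\alpha_t)$, the right side of
\eqref{admissible} is at least
\begin{equation}\label{slack}
(1-2\alpha_{t-1})\,n\,\bigl[h(\alpha_t)-h(k/n)\bigr]-\Ot(\sqrt n).
\end{equation}

\smallskip
\emph{The case $\alpha_t<1/2$.} Put $b=b_t$, so that $b>b^-$ for large $n$. The
distance $\|p^{b,c}-r^{b,c}\|$ is negligible, since it is at most
$\|\bar p_{t-1}-\bar r_{t-1}\|$. By \eqref{bt}, Lemma \ref{persist} and Markov's
inequality, whp $\|\bar p_t-\bar r_t\|$ is negligible too. In particular
$H(\bar p_t)=H(p^{b,c})+o(1)$.

By concavity, $h(\alpha_t)-h(k/n)\geq h'(\alpha_t)(\alpha_t-k/n)$. So we can
choose $k^*\leq b$ with $\sqrt n\leq\alpha_tn-k^*=\Ot(\sqrt n)$, such that for
$k\leq k^*$ the quantity \eqref{slack} is at least a positive constant times
$\alpha_tn-k$. Among these $k$, a range $s\leq\alpha_tn-k<2s$ can be partitioned
into $O(\log n)$ admissible intervals. Hence $(b^-,k^*]$ can be partitioned into
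$O(\log^2n)$ of them. Use \eqref{old}, \eqref{new}, and $d_k\leq\log n$ for
$k^*<k\leq b$. We obtain, whp,
\[ \sum_{k\leq b}(d_k+d_k^*)=\Ot(\sqrt n). \]
Let $Z=(A_b,\ldots,A_{n-b})$. A Markov chain has the largest entropy among
sequences with given laws of consecutive pairs, so $H((p_t)_Z)\geq H(p_Z)$. The
Markov property of $p_t$ now gives
\[ H(p_t)=H((p_t)_Z)+2\log b!-\sum_{k\leq b}(d_k+d_k^*)
\geq H(p^{b,0})-\Ot(\sqrt n). \]
Finally,
\[ H(p^{b,c})-H(p^{b,0})=D(p^{b,0}\|p^{b,c})\leq D(p\|p^{b^-,c})=g_{t-1}. \]
Together these give $g_t=H(\bar p_t)-H(p_t)=\Ot(\sqrt n)$, which completes the
induction. Since
\[ D(p_t\|u)=g_t+D(\bar p_t\|u)=D(\bar r_t\|u)+\Ot(\sqrt n), \]
Lemma \ref{centre} proves (a) whenever $\alpha_t<1/2$.

\smallskip
\emph{The case $\alpha_t=1/2$.} Here we use $h(1/2)-h(k/n)\geq2(1/2-k/n)^2$.
Choose $k^*$ with $n^{3/4}\leq n/2-k^*=\Ot(n^{3/4})$, such that for $k\leq k^*$
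the quantity \eqref{slack} is at least a positive constant times $(n/2-k)^2/n$. A
range $s\leq n/2-k<2s$ now takes $O(n\log n/s)$ admissible intervals, so
$(b^-,k^*]$ takes $\Ot(n^{1/4})$. By \eqref{old} and \eqref{new}, whp
\[ D(p_{A_{k^*}}\|u_{A_{k^*}})+\sum_{k\leq k^*}(d_k+d_k^*)=\Ot(n^{3/4}). \]
Expand the entropy of the Markov chain $p_t$ in both directions from $A_{k^*}$,
and discard the steps between $k^*$ and $n-k^*$. This gives
\[ H(p_t)\geq\log\binom n{k^*}+2\log(k^*!)-\Ot(n^{3/4})
=\log n!-\Ot(n^{3/4}). \]
So $D(p_t\|u)=\Ot(n^{3/4})$, and by \eqref{mono} the same bound holds at all later
times. This completes the proof of (a).

If $\alpha_t<1/2$ for all $t$, then the limit $\alpha$ of this sequence satisfies
$(1-2\alpha)h(\alpha)=\mu$, and so $\mu\leq\gamma$. For $\mu>\gamma$ the last case
is therefore reached at some time $t_0(\mu)$, which proves (b).
\end{proof}

\section{Discussion}
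The bi-decomposable model has about $n^3/3$ parameters, and its maximum
likelihood estimate benefits from this economy. Alternating projection does not.
On uniform data with $m\gg n^3$, it finds the estimate only at sample size
$2^{(1+o(1))n}$ and beyond, the scale of the number of parameters of a single
$L$-decomposable model. Hence no guarantee for Remark 5 of \cite{Cs07} that holds
for all distributions in the model and all samples above a given size can begin
at $(2-\varepsilon)^n$. Iterative proportional fitting is not affected.

Our results are asymptotic, and do not conflict with experiments for small $n$.
The upper bounds are proved only for the uniform distribution. Theorem
\ref{approx}(b) makes the divergence per coordinate tend to zero, but it does not
give convergence in total variation. For $1.1<e^\mu<e^\gamma$, the lower bound of
order $n\log n$ is proved only for order $n/\log n$ steps. In this range the
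iterates still do not converge to $\hp$, and it remains open how near they come
to $u$ in unlimited time.

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Lemma \ref{span}]
Consider those $X_i$, $0\leq i\leq N$, which lie in $V+W$ but not in the sum of
$V$ and the span of the other $N$ vectors. They are linearly independent modulo
$V$, so there are at most $\dim W$ of them. Every index is equally likely to be
among them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mle}]
Take $q_j\in\mathcal P_b^+$ with $q_j\to\hp$. Each $\log q_j$ is a linear function
of $v$, which gives (b) in the limit. It also gives
$E_r\log q_j=E_{\hp}\log q_j$, and hence
\begin{equation}\label{lik}
E_r\log\hp=E_{\hp}\log\hp>-\infty.
\end{equation}
So $\log q_j(\Pi_i)$ has a finite limit for each $i$. By linearity, so does
$\log q_j(\pi)$ for $\pi$ as in (a).

The sum $\sum_iv(\Pi_i)$ determines $\hp$, and has at most $(m+1)^{5n^3}$ values.
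Fix one value, and the corresponding $\hp$. By \eqref{lik}, each sample with this
sum is $e^{mD(\hp\|u)}$ times as likely under $\hp$ as under $u$. So the value has
probability at most $e^{-mD(\hp\|u)}$. A union bound proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{bend}]
Put $X^+=a^{k+w,\ell}-a^{k\ell}$ and $X^-=a^{k\ell}-a^{k-w,\ell}$. A row bend
means $X^+-X^-\geq\delta w$. Given $a^{k\ell}=z'$ with $|z'-z|\leq n^{1/4}$, these
are hypergeometric counts in $w$ draws. Their means differ by
\[ w\Bigl(\frac{\ell-z'}{n-k}-\frac{z'}k\Bigr)=w(1-4z/n+o(1))\geq3\delta w. \]
By Hoeffding's inequality, there is no bend with probability at most
$2e^{-2\delta^2w}$.

For $\tau x$, the sum $X^++X^-$ is fixed, and $X^+$ is hypergeometric with mean
half of this sum. A bend requires an excess of $\delta w/2$ over the mean, which
has probability at most $e^{-\delta^2w/2}$. For columns, exchange $k$ and $\ell$
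and invert the permutations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Let $W$ be spanned by the coordinate vectors belonging to values of $Q_{ij}$ with
\[ k-w<i\leq k+w,\qquad\ell-w<j\leq\ell+w,\qquad|a^{ij}-z|\leq5w. \]
Its dimension is $O(w^3)$. Each of $x,y$ changes $a^{k\ell}$ by at most $w$. So
for $\pi\in N_s$, the permutations $\pi,\pi x,y\pi,y\pi x$ lie in $N_{3w}$. The
statistic $Q_{ij}$ is unaffected by $x$ if $i$ is outside the range above, and by
$y$ if $j$ is outside it. For $i,j$ in these ranges,
$|a^{ij}-a^{k\ell}|\leq2w$. Therefore
\[ v(\pi)-v(\pi x)-v(y\pi)+v(y\pi x)\in W. \]
If $v(\pi)\notin V+W$, then for every $x,y$ at least one of $\pi x$, $y\pi$,
$y\pi x$ lies in $U=N_{3w}\cap\{v\notin V\}$.

Now let $\pi$ be uniform on $S_n$ and independent of $x,y$. Then $\tau=y\pi x$ is
also uniform and independent of $x,y$. Conditioning on $\tau$ and $y$, Lemma
\ref{bend} gives
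\[ P(y\pi x\in U,\ \pi\mbox{ has a row bend})\leq e^{-\kappa w}u(U). \]
The same bound holds for $\pi x$, and for $y\pi$ with a column bend. Hence the
members of $N_s\cap\{v\notin V+W\}$ with both bends have measure at most
$3e^{-\kappa w}u(U)$. Those lacking a bend have measure at most
$4e^{-\kappa w}u(N_s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{orbit}]
The first assertion is Hoeffding's inequality. If the two intersections have
sizes $j_1,j_2$, the orbit has probability
$\binom c{j_1}\binom c{j_2}/\binom nk$. We use
\[ Nh(j/N)-\log(N+1)\leq\log\binom Nj\leq Nh(j/N). \]
This settles the case $c=0$. For $c>0$, put $\lambda=|j_i-kc/n|\leq\Delta$. By the
concavity and symmetry of $h$,
\[ c\,|h(j_i/c)-h(k/n)|\leq c\,h(\lambda/c)\leq n\,h(\lambda/n)
\leq n\,h(\Delta/n), \]
and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{persist}]
Partition the rows into the orbits of $G_b$, and the columns into the orbits of
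$G_c$. The double coset $G_c\pi G_b$ consists of the permutations with the same
table of rook counts as $\pi$ in this product partition. The orbit $Y_k=[A_k]_c$
records the counts of the first $k$ rows in the column classes. Thus the table is
equivalent to $Y=(Y_b,\ldots,Y_{n-b})$, and
$\|q^{b,c}-r^{b,c}\|=\|q_Y-r_Y\|$ for every $q$.

Write $y^i=Y(\Pi_i)$. Call $i$ \emph{isolated} if $y^i_k\neq y^j_k$ for all
$j\neq i$ and $b\leq k\leq n-b$. Let $\beta$ be the fraction of indices which are
not isolated. Lemma \ref{orbit} and a union bound give the estimate for $E\beta$.

For every $i$,
\[ (Tp)(Y=y^i)\geq p(Y_b=y_b^i)
-\sum_{k=b+1}^{n-b}p(Y_{k-1}=y^i_{k-1},\ Y_k\neq y^i_k), \]
because each event on the right depends on a single row step, and so has the same
probability under $p$ and $Tp$. Let $\lambda=\|p_Y-r_Y\|$, and let $i$ run over the
isolated indices. The values $y_b^i$ are distinct, each with empirical
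probability $1/m$, so $\sum_i(1/m-p(Y_b=y_b^i))_+\leq\lambda$. For fixed $k$, the
events in the sum are disjoint and have empirical probability zero, so their
total probability under $p$ is at most $\lambda$. Consequently
\[ \|(Tp)_Y-r_Y\|\leq\beta+\sum_i\bigl(1/m-(Tp)(Y=y^i)\bigr)_+
\leq\beta+(n+1)\lambda. \]
The statement for $T'$ follows by inversion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{centre}]
With $Y$ as in the previous proof,
\[ D(r^{b,c}\|u)=D(r_Y\|u_Y)=-H(r_Y)-\frac1m\sum_i\log u(G_c\Pi_iG_b), \]
and $0\leq H(r_Y)\leq\log m=O(n)$. If $\pi$ has $j_1,\ldots,j_4$ rooks in the four
corner rectangles of the product partition, then
\[ u(G_c\pi G_b)=\frac{b!^2\,c!^2}{n!\,j_1!\,j_2!\,j_3!\,j_4!}. \]
Uniformly for $0\leq N\leq n$, we have $\log N!=N\log n+O(n)$. Thus
$-\log u(G_c\pi G_b)=s(\pi)\log n+O(n)$, where
$s(\pi)=n-2b-2c+j_1+\cdots+j_4$ is the number of rooks in
$\uos{b+1}{n-b}\times\uos{c+1}{n-c}$. The sample mean of $s$ has expectation
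$(n-2b)(n-2c)/n$ and variance at most $n^2/m=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
Let an orbit have probability $q$ under $u$, and let $N$ be its count in the
sample. If $N'$ is binomial with parameters $m-1$ and $q$, then by Jensen's
inequality
\[ E\Bigl[\frac Nm\log\frac N{mq}\Bigr]=q\,E\log\frac{1+N'}{mq}
\leq q\log\Bigl(1+\frac1{mq}\Bigr). \]
Each value of $X$ has probability at least $n^{-(k-j)}/\binom nk$, and its orbit
is at least as large as the orbit of its last member $A_k$. If $A_k$ is balanced,
Lemma \ref{orbit} and \eqref{admissible} therefore give $mq\geq1$. Summing over
all orbits,
\[ E\,D(r_{[X]}\|u_{[X]})\leq\log2+4e^{-2\log^2n}\log(1+n!)\leq1 \]
for large $n$.
\end{proof}

\end{document}
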